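# The Range of Intertemporal Hedging: A Sharp Bound and Its Converse under Epstein-Zin Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which portfolios intertemporal hedging can explain. The investor has infinite-horizon Epstein-Zin utility with risk aversion $\gamma>1$ and non-unit elasticity of intertemporal substitution (EIS). The market is any stationary ergodic Brownian market with a square-integrable market price of risk and an integrable interest rate bounded below. Under a positivity condition on myopic consumption, every optimal portfolio lies in an explicit ellipsoid that does not depend on the EIS or the discount rate. With a constant interest rate, the hedging demand is at most $\bar\rho\sqrt{1-1/\gamma}$ times the total demand in root mean square, where $\bar\rho$ bounds the correlation between return and state shocks. This constant is sharp. Conversely, for suitable EIS and discount rates, every point of the ellipsoid is a limit of optimal portfolios in markets that differ from the given one on events of vanishing probability. Finally, fix an investor whose consumption ratio at the lowest interest rate is positive. Her optimal portfolio is continuous in the market if her EIS is below one. If her EIS is above one and correlation is non-zero, continuity fails for discount rates below an explicit threshold, which is exact in the Black-Scholes market.

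**Keywords:** intertemporal hedging, Epstein-Zin preferences, infinite horizon, incomplete markets, stability

## 1 Introduction

Merton [19] splits an optimal portfolio into a myopic demand and a demand that hedges changes in investment opportunities. What is known about the size of the second term comes mainly from calibrated models. Bayraktar and Lawless [3] recently solved the infinite-horizon Epstein-Zin problem for a large class of non-affine one-factor markets. Their computations suggest that the tails of expected returns matter for optimal policies, and that the EIS has no visible effect on the portfolio.

This raises a question that examples cannot settle. Once the dynamics of investment opportunities are left unrestricted, what does the theory still predict about the portfolio?

We answer it for stationary ergodic Brownian markets, risk aversion $\gamma>1$ and EIS $1/\delta\ne1$. For this introduction, let the interest rate be constant, and let the consumption problem with the safe asset alone have a positive optimal consumption ratio. Write $\lambda$ for the market price of risk, assumed square integrable, and $\phi$ for the exposure of wealth to return shocks. The myopic demand is $\lambda/\gamma$. We prove that every optimal portfolio satisfies

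$$
\mathbb E|\phi-\lambda/\gamma|^2\le \bar\rho^{\,2}\Big(1-\frac1\gamma\Big)\,\mathbb E|\phi|^2. \tag{1.1}
$$

There may be any number of assets and factors, and the market need not be Markovian. For each investor, one-factor diffusions come arbitrarily close to equality.

Our main result is the converse. Inequality (1.1) follows from a finer one that uses the whole correlation matrix, and *that inequality is the only restriction on the portfolio that survives small changes of the market and arbitrary time preferences*. Take any stationary trading rule that satisfies it strictly. We change the market price of risk on an arbitrarily small fraction of dates, by bounded values, so that the rule is exactly the optimal portfolio on all other dates. The investor who holds it must have a small consumption ratio, much as the players in a folk theorem must be patient.

The EIS decides whether rare events can have this effect on a *fixed* investor. If $\delta>1$, the optimal portfolio is always continuous in the market. If $\delta<1$, it can be discontinuous even at the Black-Scholes market. In Section 5.1, an investor with the preferences of Bansal and Yaron [2] has a Merton weight of 20%. In one-factor markets arbitrarily close to that Black-Scholes market, she holds 110% or 290% nearly all the time.

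The bound comes from averaging the Hamilton-Jacobi-Bellman (HJB) equation in logarithmic form. This step is suggested by the variational structure in [3]: dividing the Euler-Lagrange equation by its solution and integrating relates the mean square hedging demand to mean consumption. The converse runs the same equation forward in time with prescribed volatility and corrects the solution on rare occasions.

Section 2 reviews the literature, Section 3 sets up the model, and Section 4 states the results. Section 5 gives examples, Section 6 proves the theorems, and Section 7 concludes. The supporting proofs are in the Appendix.

## 2 Literature Review

Campbell and Viceira [8] find large hedging demands when expected returns vary, while Chacko and Viceira [9] find small ones under stochastic volatility. Bhamra and Uppal [5] study the role of the EIS in a three-date model. Guasoni and Robertson [13] solve the long-run problem for power utility with several factors. For constant correlation, $(1-\bar\rho^{\,2}(1-1/\gamma))^{-1}$ is the distortion power of Zariphopoulou [27]. When $\bar\rho=1$, inequality (1.1) is a statement about growth rates, close in spirit to the entropy bounds of Alvarez and Jermann [1].

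With one factor, the infinite-horizon consumption problem is solved for power utility in [12, 14]. For Epstein-Zin utility, put $\theta=(1-\gamma)/(1-\delta)$. Bayraktar and Lawless [3] treat $\theta\in(0,1)$, and Tai [25] also treats $\theta>1$. Both build on Herdegen, Hobson and Jerome [15, 16]. Shigeta [24] studies $\theta<0$ through a transformed utility index. Verification is only a tool here. Our version borrows the wealth perturbations of [11, 15], the change of measure in [3, 13], and the consumption clock in [25].

Stability in the market is known on finite horizons, under integrability conditions. See Larsen and Žitković [18] for expected utility, and Monoyios and Mostovyi [20] for Epstein-Zin utility with $\gamma>1>\delta$. This is the regime in which we find infinite-horizon instability. Breytmann, Deride and Hernández [6] obtain finite-horizon instability from rare events with unbounded prices. Our perturbations of the Black-Scholes market have uniformly bounded coefficients.

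Inverse problems such as that of Cox, Hobson and Obłój [10] fix the market and vary the utility function. Forward preferences also treat the volatility of the value process as an input [4], and absorb that freedom into the preferences. We keep standard preferences and move the market slightly. The construction adapts two ideas from contract theory: continuation utility as a state variable [23] and periodic reviews [22]. The conclusion resembles the theorem of Weinstein and Yildiz [26] on robust predictions in games.

We know of no earlier version of the following three results:

1. a sharp bound on the hedging demand over all stationary dynamics;
2. a converse that identifies all limits of optimal portfolios;
3. a stability criterion for the infinite-horizon portfolio in terms of the EIS and the discount rate.

## 3 Model

### 3.1 Market

Let $(\mathcal T_t)_{t\in\mathbb R}$ be a measurable ergodic group of measure-preserving maps of a probability space. Let $\mathcal G_t=\mathcal T_t^{-1}\mathcal G_0$ be a filtration satisfying the usual conditions. Let $W$ be a $k$-dimensional two-sided $(\mathcal G_t)$-Brownian motion with $W_{t+s}-W_t=W_s\circ\mathcal T_t$. We assume that every $(\mathcal G_t)$-local martingale is its initial value plus an integral against $W$. This covers ergodic non-degenerate diffusions with a well-posed martingale problem, started from their invariant law.

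A process is *stationary* if it is $(\mathcal G_t)$-progressive and $\xi_t=\xi_0\circ\mathcal T_t$ a.s. for each $t$. We write $\mathbb E\xi=\mathbb E\xi_0$ and $\|\xi\|^2=\mathbb E|\xi_0|^2$.

Fix a constant $\underline r$ and a stationary $n\times k$ matrix $\rho$ whose operator norm is at most $\bar\rho\le1$. Add an independent $n$-dimensional Brownian motion $B$, and let $(\mathcal F_t)_{t\ge0}$ be the enlarged filtration. Return shocks are
$$dZ=\rho\,dW+(I-\rho\rho^\top)^{1/2}dB.$$

A *market* is a stationary pair $(r,\lambda)$ with $r\ge\underline r$, $\mathbb Er<\infty$ and $\|\lambda\|<\infty$. The interest rate is $r$, and excess returns are $\sigma(\lambda\,dt+dZ)$ for an invertible volatility $\sigma$. Markets *converge* if $\mathbb E|r^j-r|+\|\lambda^j-\lambda\|\to0$. The phrase "constant interest rate" means $r\equiv\underline r$.

### 3.2 Consumption-Investment Problem

We describe portfolio weights $\pi$ by the exposure $\phi=\sigma^\top\pi$. A *policy* is an $(\mathcal F_t)$-progressive pair $(\phi,l)$ with $l\ge0$ and $|\phi|^2+l$ locally integrable a.s. Wealth and consumption are

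$$
dX/X=(r+\phi\cdot\lambda-l)\,dt+\phi\cdot dZ,\qquad X_0=x>0,\qquad c=lX.
$$

**Standing Assumption.** $\gamma>1$, $\delta\in(0,\infty)\setminus\{1\}$, and the discount rate $\beta$ is real.

Set
$$\Psi_t=e^{-\beta t}c_t^{1-\delta},\qquad f_t(y)=\theta\,\Psi_t\,y^{1-1/\theta}.$$
If $V$ is the Epstein-Zin utility process and $J=(1-\gamma)V$, the recursion says that $J+\int f(J)\,dt$ is a martingale. On an infinite horizon one must select a solution. We use a single rule for all $\theta$, stated for the index $K=J^{1/\theta}$. For deterministic consumption it gives $K_0=\int_0^\infty\Psi\,dt$.

**Definition 3.1.** A *majorant* of $c$ is a continuous semimartingale $K$, bounded below by a positive constant on each bounded time interval, such that
$$\theta^{-1}\Big(K^\theta+\int_0^\cdot f_s(K_s^\theta)\,ds\Big)$$
is a local supermartingale. We allow $K\equiv\infty$ on an event of $\mathcal G_0$. The *certainty equivalent* of $c$ is $U=(\operatorname{ess\,inf}K_0)^{1/(1-\delta)}$, with the infimum over majorants, and $V_0=U^{1-\gamma}/(1-\gamma)$. A policy is *optimal* if $0<U<\infty$ a.s. and $U$ a.s. dominates the certainty equivalent of every other policy.

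**Remark 3.1.** For $\theta\in(0,1)$, this is the generalised utility used in [3], which is the maximal subsolution [15, Theorem 6.5]. Indeed, each majorant gives the subsolution $K^\theta/(1-\gamma)$. Conversely, a finite subsolution makes $J+\int f(J)\,dt$ a supermartingale. Since $f$ is decreasing, adding the increasing part of this supermartingale and a constant $\varepsilon>0$ to $J$ gives $K^\theta$ for a majorant $K$. For $\theta>1$ and $\theta<0$, we do not claim agreement with the selections in [16, 24] for every consumption stream.

### 3.3 Assumptions and Notation

Put
$$p=1-\frac1\gamma,\qquad a=1-\frac1\delta,\qquad q=\bar\rho\sqrt p,\qquad \kappa(R)=\frac\beta\delta+aR.$$
Thus $\kappa(R)$ is Merton's consumption ratio for a constant certainty-equivalent return $R$.

**Assumption 3.1 (Positive myopic consumption).** There is a constant $R_0$ with $\underline r\le R_0\le r+|\lambda|^2/(2\gamma)$ a.s. and $\kappa(R_0)>0$.

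For $\delta>1$ this is Assumption 3.3 of [3]. For $\delta<1$ it is equivalent to $\kappa(\underline r)>0$. It is imposed only where stated.

We write $\mathbb E_0$ for expectation given $\mathcal G_0$. The notations $dA\doteq dA'$ and $dA\succeq dA'$ mean that $A-A'$ is a local martingale and a local submartingale, respectively.

### 3.4 The Hedging Ellipsoid

For a stationary $\mathbb R^k$-valued $\xi$ with $\|\xi\|<\infty$, define

$$
\mathcal H(\xi)=\mathbb Er+\frac\gamma2\Big(\Big\|\frac\lambda\gamma+\rho\xi\Big\|^2-\frac{\|\xi\|^2}p\Big),\qquad
\mathcal E=\Big\{\frac\lambda\gamma+\rho\xi:\ \mathcal H(\xi)\ge\underline r\Big\}.
$$

Since $p<1$, the quadratic functional $\mathcal H$ is strictly concave. Its maximum is $\mathbb E\bar R$, where
$$\bar R=r+\frac1{2\gamma}\lambda^\top(I-p\rho\rho^\top)^{-1}\lambda .$$
Neither $\delta$ nor $\beta$ enters $\mathcal E$, and its defining inequality involves only moments at a single date.

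## 4 Main result

**Theorem 4.1 (Bound).** Let Assumption 3.1 hold. If $\delta>1$, an optimal policy exists. If $\delta<1$, suppose that one exists. The optimal policy $(\phi^*,l^*)$ is then unique and stationary, and $\phi^*\in\mathcal E$. More precisely, $\phi^*=\lambda/\gamma+\rho\xi$ with
$$\mathcal H(\xi)\ge\underline r,\qquad \mathbb El^*=\kappa(\mathcal H(\xi)).$$
In particular,
$$
\|\phi^*-\lambda/\gamma\|^2\le q^2\Big(\|\phi^*\|^2+\frac2\gamma(\mathbb Er-\underline r)\Big). \tag{4.1}
$$
For every investor with $\kappa(\underline r)>0$, the constant $q$ is best possible, even among one-factor diffusion markets with bounded coefficients, constant correlation and a constant interest rate.

With a constant interest rate, the triangle inequality and expansion of the square give
$$
\frac{\|\lambda\|}{\gamma(1+q)}\le\|\phi^*\|\le\frac{\|\lambda\|}{\gamma(1-q)},\qquad
\mathbb E\Big[\phi^*\cdot\lambda-\frac{|\phi^*|^2}2\Big]\ge\frac1\gamma\,\frac{\|\lambda\|^2}2 .
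$$
So the optimal portfolio earns at least a fraction $1/\gamma$ of the largest attainable excess growth rate.

**Theorem 4.2 (Converse).** Fix a market, $\gamma>1$, and $\phi=\lambda/\gamma+\rho\xi$ with $\mathcal H(\xi)>\underline r$. For all $\varepsilon,T>0$ there is $\bar\kappa>0$ with the following property. For every $(\delta,\beta)$ such that
$$0\le\kappa(\mathcal H(\xi))\le\bar\kappa, \tag{4.2}$$
there is a market $(r',\lambda')$ with a unique optimal policy $(\phi',l')$, and
$$
\mathbb P\big((r'_t,\lambda'_t,\phi'_t)=(r_t,\lambda_t,\phi_t)\text{ for all }t\in[0,T]\big)\ge1-\varepsilon,
$$
$$
\mathbb E|r'-r|+\|\lambda'-\lambda\|+\|\phi'-\phi\|\le\varepsilon .
$$
Where the two markets differ, $r'=\underline r$ and $|\lambda'|^2\le4\gamma(\mathcal H(\xi)-\underline r)$. The ratio $l'$ is bounded away from zero and is at most $\bar\kappa$.

The two markets are driven by the same shocks. Hence no test based on $T$ years of returns can separate them with power exceeding its size by more than $\varepsilon$. For each $\delta$, the discount rate $\beta=(1-\delta)\mathcal H(\xi)$ satisfies (4.2) for all $\varepsilon$ and $T$ at once. When $\underline r\ge0$, this rate is positive exactly when the EIS exceeds one.

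**Corollary 4.1 (Range of intertemporal hedging).** Fix a market and $\gamma>1$. A stationary process $\phi$ belongs to $\mathcal E$ if and only if $\|\phi^j-\phi\|\to0$ for some portfolios $\phi^j$ that are optimal in markets converging to the given one, for investors $(\gamma,\delta_j,\beta_j)$ with $\beta_j>0$ who satisfy Assumption 3.1 in those markets.

For a fixed investor, call a market *stable* if it has an optimal portfolio $\phi^*$, and $\|\phi^j-\phi^*\|\to0$ whenever the $\phi^j$ are optimal in markets converging to it.

**Theorem 4.3 (Role of the EIS).** Fix an investor with $\kappa(\underline r)>0$.

1. If $\delta>1$, every market is stable.
2. If $\delta<1$ and $\beta>(1-\delta)\operatorname{ess\,sup}\bar R$, the market is stable.
3. If $\delta<1$, $\beta<(1-\delta)\mathbb E\bar R$ and $\mathbb P(\rho_0\neq0)>0$, the market is not stable. Every $\lambda/\gamma+\rho\xi$ with $\mathcal H(\xi)=\beta/(1-\delta)$ is a limit of this investor's optimal portfolios along converging markets.

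With constant coefficients, parts 2 and 3 identify the exact threshold. In general we leave open the range $\mathbb E\bar R\le\beta/(1-\delta)\le\operatorname{ess\,sup}\bar R$.

### 4.1 The Hamilton-Jacobi-Bellman equation

We look for a maximal certainty equivalent of the form $X_te^{u_t}$. Define
$$
\phi_t(z)=\frac{\lambda_t}\gamma-p\rho_tz,\qquad
H_t(z)=r_t+\frac\gamma2|\phi_t(z)|^2-\frac{\gamma-1}2|z|^2,\qquad
F(u)=\frac{e^{au}-\beta/\delta}a .
$$
The function $F$ is increasing and $\kappa(F(u))=e^{au}$. Also $\max_zH_t(z)=\bar R_t$, and $\mathbb EH(z)=\mathcal H(-pz)$ for square-integrable stationary $z$. Expanding the square and using $(\gamma-1)(1-p)=p$ gives $H\le r+|\lambda|^2/(2\gamma)+p|\lambda||z|-p|z|^2/2$. Therefore
$$
\underline r-\frac{\gamma-1}2|z|^2\le H(z)\le r+|\lambda|^2-\frac p4|z|^2. \tag{4.3}
$$

**Definition 4.1.** A *Bellman process* is a continuous stationary process $u$, bounded below by a constant, with $F(u)\ge\underline r$ and
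$$
du_t=\big(F(u_t)-H_t(z_t)\big)dt+z_t\cdot dW_t . \tag{4.4}
$$
Its *feedback policy* is $\hat\phi=\phi(z)$, $\hat l=e^{au}$.

The process $z$ is the density of $\langle u,W\rangle$, so it can be taken stationary. In the one-factor setting of [3], $e^{(1-\gamma)u}$ is a power of the minimiser found there, evaluated at the state.

For any policy, let $J_t=e^{-\beta\theta t}(X_te^{u_t})^{1-\gamma}$. Itô's formula and (4.4) give
$$
dJ+f(J)\,dt\doteq(\gamma-1)J\Lambda\,dt,\qquad
\Lambda=\frac\gamma2|\phi-\hat\phi|^2+\Pi(\hat l)-\Pi(l), \tag{4.5}
$$
where $\Pi(l)=(le^{-u})^{1-\delta}/(1-\delta)-l$. The function $\Pi$ has its unique maximum at $\hat l$. Thus $\Lambda\ge0$, with equality only at the feedback policy. When $l=\hat l$, we have $f(J)=\theta\hat lJ$.

## 5 Examples

Theorem 4.1 applies to the three calibrations in [3]. In the Gaussian and fat-tailed ones, $\bar\rho=0.3$. The root mean square hedging demand is therefore below 22% of the total for $\gamma=2$, and below 26% for $\gamma=4$. These bounds persist under any other stationary dynamics with $\|\lambda\|<\infty$ and the same correlation and interest rate.

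The next examples share one recipe. Take $n=k=1$, constant $\rho$, $\bar\rho=|\rho|$ and a constant interest rate. Let $du=b(u)\,dt+z(u)\,dW$ be a stationary ergodic diffusion on an interval that is bounded below and on which $F\ge r$. Choose functions $\phi$ and $\lambda$ of $u$ with
$$
\gamma\phi^2=2(F-r-b)+(\gamma-1)z^2,\qquad \lambda=\gamma\phi+(\gamma-1)\rho z. \tag{5.1}
$$
If $\|\lambda\|<\infty$, then $u$ is a Bellman process for this one-factor market, with feedback portfolio $\phi$. By Proposition 6.1 below, $\phi$ is optimal if $\delta>1$ or $u$ is bounded.

### 5.1 Near the Black-Scholes Market

Let $r=0.01$, $\lambda=0.4$, $\sigma=0.2$ and $\rho=1$. Take $\gamma=10$, $1/\delta=1.5$ and $\beta=0.024$, the annualised preferences of [2]. Merton's solution has $\pi=20\%$ and $l=2.7\%$. Here
$$\mathcal H=0.09-\frac{\|\phi-0.4\|^2}{1.8},\qquad \frac\beta{1-\delta}=0.072 .$$
By Theorem 4.3, every stationary rule with $\|\phi-0.4\|=0.18$ is a limit of this investor's optimal portfolios. Among them are the constant weights $\pi=110\%$ and $\pi=290\%$. Her consumption ratio tends to zero along the approximating markets that we construct.

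For these two weights a single diffusion factor suffices. Let $z_*\neq0$ be the constant for which $\phi(z_*)$ is the target. Put $F_*=H(z_*)=0.072$ and $g=(F_*-r)/2$. Since $F(u)\to F_*$ as $u\to\infty$, for each $L>1$ there is an interval of length $2L$ on which $|F-F_*|\le\min(g/2,1/L)$. Let $s$ denote the distance to its ends, and choose smooth $b$ and $z$ with $|b|\le g$ as follows:

- for $s\ge1$, $b=F-F_*$ and $z=z_*$;
- for $s\le1/2$, $b=\pm g$ points inward and $z=sz_*$;
- in between, $z/z_*\in[1/2,1]$.

The scale function diverges at both ends and the speed measure is finite. The logarithm of the speed density varies by at most $4/z_*^2$ on $\{s\ge1\}$. Hence $\{s<1\}$ has stationary probability $O(1/L)$. Take $\phi>0$ in (5.1). Then $\lambda$ is bounded uniformly in $L$. On $\{s\ge1\}$ it equals $0.4$, and the optimal weight equals the target.

The effect does not come from the selection in Definition 3.1. For each $C>0$ and small $\nu>0$, the processes $u_t\pm Ce^{-\nu(T-t)}$ are a super- and a subsolution of (4.4) on $[0,T]$. By comparison, $u$ is the limit of the bounded finite-horizon solutions with any constant terminal value.

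### 5.2 Sharpness

Let $\kappa(r)>0$. Define $\underline u$ by $F(\underline u)=r$, and set
$$G(y)=F(\underline u+y)-r=\kappa(r)\,\frac{e^{ay}-1}a.$$
Take $u=\underline u+Y$, where
$$dY=G(Y)(1-2Y/L)\,dt+\sqrt{G(Y)\,Y(1-Y/L)}\,dW\qquad\text{on }(0,L).$$
The scale density is $(y(L-y))^{-2}$. The speed density is proportional to $y(L-y)/G(y)$, which is integrable. So $Y$ is ergodic, and (5.1) reads $\gamma\phi^2=(\gamma-1)z^2+4YG(Y)/L$. All coefficients are bounded.

Direct integration gives
$$\mathbb Ez^2=\frac L5\,\mathbb EG(Y),\qquad \mathbb E\big[4YG(Y)/L\big]=2\,\mathbb EG(Y).$$
Since $\phi-\lambda/\gamma=-p\rho z$, we obtain
$$
\frac{\|\phi-\lambda/\gamma\|}{\|\phi\|}=q\Big(1+\frac{10}{(\gamma-1)L}\Big)^{-1/2}\longrightarrow q\qquad(L\to\infty). \tag{5.2}
$$

### 5.3 Fat-Tailed Excess Returns

Keep this notation, let $\delta>1$ and $\nu>0$, and take
$$dY=G(Y)(1-\nu Y)\,dt+\sqrt{YG(Y)}\,dW\qquad\text{on }(0,\infty).$$
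The scale density is $y^{-2}e^{2\nu y}$, and the stationary density is proportional to $ye^{-2\nu y}/G(y)$. Now $\gamma\phi^2=(\gamma-1+2\nu)z^2$, and $\lambda$ is a non-zero multiple of $z$. Thus $\mathbb E|\lambda|^s<\infty$, for $s>0$, exactly when $s<\alpha:=2+4\nu/a$. In every state,
$$
\frac{|\phi-\lambda/\gamma|}{|\phi|}=q\Big(1+\frac{\alpha-2}{2\delta\theta}\Big)^{-1/2}.
$$
In this family the hedging share rises to the bound as the tail index $\alpha$ falls to two.

## 6 Verification

We first link Bellman processes to optimal policies. We then average the HJB equation, construct solutions with prescribed volatility, and compare solutions across markets.

**Proposition 6.1.** Let $u$ be a Bellman process. Every policy has $U\le xe^{u_0}$, and only the feedback policy can attain equality a.s. It does so if $\delta>1$ or $u$ is bounded.

**Proposition 6.2.** Let Assumption 3.1 hold. There is a Bellman process whose feedback policy attains $U=xe^{u_0}$ in each of the following cases:

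- (a) $\delta>1$;
- (b) $\delta<1$ and an optimal policy exists;
- (c) $\delta<1$ and $\beta>(1-\delta)\operatorname{ess\,sup}\bar R$.

Suppose that $dv=b\,dt+\zeta\cdot dW$, where $v,b,\zeta$ are stationary and $\mathbb E|b|+\|\zeta\|<\infty$. For $\psi\in C^2$ with bounded first and second derivatives,
$$
\mathbb E\big[\psi'(v)b+\tfrac12\psi''(v)|\zeta|^2\big]=0. \tag{6.1}
$$
Indeed, $\psi(v_1)-\psi(v_0)$ is an integrable difference of two variables with the same law, so it has mean zero. The next lemma shows that (6.1) applies to every Bellman process.

**Lemma 6.1.** Every Bellman process satisfies
$$\mathbb E[F(u)-\underline r]+\frac p8\|z\|^2\le\mathbb E[r-\underline r]+\|\lambda\|^2,\qquad \mathbb EH(z)=\mathbb EF(u).$$

**Proposition 6.3.** Let $z$ be stationary with $\|z\|<\infty$ and $F_*:=\mathbb EH(z)>\underline r$. For $\varepsilon\in(0,1)$ and $T>0$ there is $\bar\kappa>0$ with the following property. If $0\le\kappa(F_*)\le\bar\kappa$, there exist a market $(r',\lambda')$, a bounded Bellman process $(u',z')$ for it with $e^{au'}\le\bar\kappa$, and a stationary set of *regular* dates such that:

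1. on regular dates, $(r',\lambda',z')=(r,\lambda,z)$;
2. on other dates, $r'=\underline r$, $z'=0$ and $|\lambda'|^2\le4\gamma(F_*-\underline r)$;
3. all of $[0,T]$ is regular with probability at least $1-4\varepsilon$.

**Lemma 6.2.** Assume the hypotheses of part 1 or 2 of Theorem 4.3. Let markets with Bellman processes $u^j$ converge to the given market, with Bellman process $u$. Then $u^j_0\to u_0$ in probability.

**Proof of Theorem 4.1.** By Propositions 6.1 and 6.2, the optimal policy is unique and is the feedback policy of a Bellman process. Put $\xi=-pz$. Lemma 6.1 gives $\mathcal H(\xi)=\mathbb EF(u)\ge\underline r$. Since $l^*=\kappa(F(u))$ and $\kappa$ is affine, $\mathbb El^*=\kappa(\mathcal H(\xi))$. The inequality $\mathcal H(\xi)\ge\underline r$ reads
$$
\|\xi\|^2\le p\Big(\|\phi^*\|^2+\frac2\gamma(\mathbb Er-\underline r)\Big), \tag{6.2}
$$
and $|\rho\xi|\le\bar\rho|\xi|$ gives (4.1). Sharpness follows from (5.2). ∎

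**Proof of Theorem 4.2.** Apply Proposition 6.3 with $z=-\xi/p$ and some $\varepsilon'\le\varepsilon/4$. By Proposition 6.1, the feedback policy of $u'$ is the unique optimum. It has $\phi'=\phi$ on regular dates and $\phi'=\lambda'/\gamma$ otherwise.

The variable $|r'_0-r_0|+|\lambda'_0-\lambda_0|^2+|\phi'_0-\phi_0|^2$ vanishes outside an event of probability at most $4\varepsilon'$. It is dominated by an integrable variable that does not depend on $\varepsilon'$, $\delta$ or $\beta$. Taking $\varepsilon'$ small enough proves the theorem. ∎

**Proof of Corollary 4.1.** Let $\phi^j=\lambda^j/\gamma+\rho\xi^j$ converge to $\phi$. By (6.2), the $\xi^j_0$ are bounded in $L^2(\mathcal G_0)$. A weak limit point defines a stationary $\xi$ with $\phi=\lambda/\gamma+\rho\xi$. Weak lower semicontinuity of the norm preserves (6.2), so $\phi\in\mathcal E$.

Conversely, let $\phi=\lambda/\gamma+\rho\xi$ with $\mathcal H(\xi)\ge\underline r$. If $\mathcal H(0)=\underline r$, then $r\equiv\underline r$, $\lambda=0$ and $\mathcal E=\{0\}$, and Theorem 4.1 with $\delta>1$ and $\beta$ large proves the claim. Otherwise, concavity gives $\mathcal H(s\xi)>\underline r$ for $s\in(0,1)$. Apply Theorem 4.2 to $s\xi$, with $\delta<1$ and $\beta=\delta\bar\kappa+(1-\delta)\mathcal H(s\xi)$. Then $\kappa(\underline r)>\kappa(\mathcal H(s\xi))=\bar\kappa$, and $\beta>0$ for $\delta$ near one. Let $s\uparrow1$ and $\varepsilon\downarrow0$. ∎

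**Proof of Theorem 4.3.** In part 3 we have $\underline r<\beta/(1-\delta)<\max\mathcal H$. Theorem 4.2 applies to each $\xi$ with $\mathcal H(\xi)=\beta/(1-\delta)$, because then $\kappa(\mathcal H(\xi))=0$. Take a line through the maximiser of $\mathcal H$ in a direction $\zeta$ with $\rho\zeta\ne0$. It meets this level set twice, which gives two different limits.

In parts 1 and 2, Proposition 6.2 provides Bellman processes $u^j$ and $u$ that generate the optimal policies. Since $\kappa(\underline r)>0$, all of them are at least $F^{-1}(\underline r)$. Put $w^j=e^{(1-\gamma)u^j}$ and $w=e^{(1-\gamma)u}$. These processes are uniformly bounded. By Lemma 6.1 and (4.3), their drifts are bounded in $L^1$ uniformly in $j$.

Apply (6.1) to $w^j-w$, with $\psi$ convex, $\psi''=1$ on $[-\eta,\eta]$ and $|\psi'|\le2\eta$. This gives
$$\mathbb E\big[\mathbf 1_{\{|w^j-w|\le\eta\}}|w^jz^j-wz|^2\big]\le C\eta,$$
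with $C$ independent of $j$ and $\eta$. By Lemma 6.2, it follows that $z^j_0\to z_0$ in probability.

The three variables
$$F(u^j)-\underline r,\qquad r^j+|\lambda^j|^2-\tfrac p4|z^j|^2-H^j(z^j),\qquad \tfrac p4|z^j|^2$$
are non-negative and converge in probability. By Lemma 6.1, their means add up to $\mathbb E[r^j-\underline r]+\|\lambda^j\|^2$, which converges to the sum of the means of their limits. Fatou's lemma then forces each mean to converge. Hence $\|z^j\|\to\|z\|$, so $\|z^j-z\|\to0$ and $\|\phi^j-\phi^*\|\to0$. ∎

## 7 Conclusion

For $\gamma>1$ and under Assumption 3.1, optimal portfolios in stationary Brownian markets obey one quadratic inequality. It caps the hedging demand whatever the persistence of expected returns, and for any tails with finite variance. If time preferences are unknown and the model may be wrong on rare events, no further restriction on the portfolio holds.

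For a fixed investor with $\kappa(\underline r)>0$, the importance of rare states depends on the EIS. With EIS below one, changes of the market that are small in the mean have a small effect on the portfolio. With EIS above one and a low discount rate, they can determine the portfolio held in ordinary times.

## Appendix A. Proofs

We start with two comparison tools. In both, $J$ and $J'$ are positive continuous semimartingales, $\zeta\ge0$ is locally integrable, and $f$ belongs to one consumption stream.

**Lemma A.1.** Let $\theta>0$. Put $\Phi(y,y')=(y-y')^+$ if $\theta\le1$, and $\Phi(y,y')=\big((y^{1/\theta}-y'^{1/\theta})^+\big)^\theta$ if $\theta>1$. If
$$dJ+f(J)\,dt\succeq-\zeta\,dt,\qquad dJ'+f(J')\,dt\preceq0,$$
then $0\le\Phi(J,J')\le J$ and $d\Phi(J,J')\succeq-\zeta\,dt$.

*Proof.* For $\theta\le1$, use Tanaka's formula and the fact that $f$ is non-increasing. For $\theta>1$, the function $\Phi$ is $C^1$. It is convex, because its epigraph is $\{(y,y',s):s\ge0,\ y\le(y'^{1/\theta}+s^{1/\theta})^\theta\}$ and the last expression is concave. Moreover,
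$$0\le\Phi_y\le1,\qquad \Phi_{y'}\le0,\qquad \Phi_yf(y)+\Phi_{y'}f(y')=0.$$
Itô's inequality for convex $C^1$ functions gives the claim. ∎

**Lemma A.2.** Let $\theta<0$. Suppose that $J'$ is bounded by a constant on each bounded time interval, and that
$$dJ+f(J)\,dt\preceq0,\qquad dJ'+f(J')\,dt\succeq-\zeta\,dt.$$
Put $l=\Psi J^{-1/\theta}$, $\Gamma=\exp(\theta\int l\,dt)$, $\Delta=\Gamma(J'-J)^+$ and $\chi(s)=(1+s)\big((1+s)^{1/|\theta|}-1\big)$. Then $\mathbb E_0[\Gamma_tJ_t]\le J_0$, and
$$
\mathbb E_0\Delta_t+\mathbb E_0\int_0^t\zeta\,ds\ \ge\ \Delta_0+|\theta|\int_0^t\mathbb E_0\Big[l\,\Gamma J\,\chi\Big(\frac\Delta{\Gamma J}\Big)\Big]ds. \tag{A.1}
$$
If $\zeta=0$ and $l\ge l_{\min}$ for a constant $l_{\min}>0$, then $J'_0\le J_0$.

*Proof.* Since $f(J)=\theta lJ$, the process $\Gamma J$ is a positive local supermartingale. Also
$$d(\Gamma J')\succeq\big[\,|\theta|\,l\,\Gamma J'\big((J'/J)^{1/|\theta|}-1\big)-\zeta\,\big]dt.$$
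Tanaka's formula and localisation give (A.1), because $\Delta$ is bounded on $[0,t]$.

The function $\chi$ is convex and increasing, with $\chi(0)=0$. Hence $(s,y)\mapsto y\chi(s/y)$ is convex and non-increasing in $y$. Under the last hypothesis, Jensen's inequality shows that $m(t)=\mathbb E_0\Delta_t/J_0$ satisfies
$$m(t)\ge m(0)+|\theta|\,l_{\min}\int_0^t\chi(m(s))\,ds .$$
Since $\int^\infty ds/\chi(s)<\infty$, a positive $m(0)$ would make $m$ explode in finite time, as in the Keller-Osserman argument. But $m$ is locally bounded, so $m(0)=0$. ∎

**Proof of Proposition 6.1.** Hats refer to the feedback policy.

*Step 1 (Transversality for $\delta>1$).* By (4.5),
$$\hat J=\hat J_0\exp\Big(-\theta\int\hat l\,dt\Big)D,$$
where $D$ is the stochastic exponential of $(1-\gamma)\int(\hat\phi\cdot dZ+z\cdot dW)$. Let $\sigma_N$ be the time at which $\int_0^t\hat l\,ds$ reaches $N$. It is bounded, because $u$ is bounded below, and $\sigma_N\uparrow\infty$.

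Let $\tau\le\sigma_N$ be a stopping time with $\int_0^\tau(|\lambda|^2+|z|^2)\,dt$ bounded. Under $\tilde{\mathbb P}=D_\tau\mathbb P$, the drift of $u$ before $\tau$ is
$$
F(u)-r-\frac{|\lambda|^2}{2\gamma}-\frac{\gamma-1}2\big(|z|^2-p|\rho z|^2\big)\ \le\ F(u)-\underline r-\frac{|\lambda|^2}{2\gamma}-\frac p2|z|^2 .
$$
Since $F(u)$ is affine in $\hat l$, the integral $\int_0^{\sigma_N}(F(u)-\underline r)\,dt$ is at most a constant $C_N$. Hence
$$
\mathbb E_0[D_\tau\log D_\tau]\le C\,\tilde{\mathbb E}_0\int_0^\tau(|\lambda|^2+|z|^2)\,dt\le C'\,(u_0-\inf u+C_N).
$$
The bound does not depend on $\tau$. So, given $\mathcal G_0$, the process $D$ stopped at $\sigma_N$ is a uniformly integrable martingale. Thus $\hat J$ is of class (D) on $[0,\sigma_N]$, and $\mathbb E_0\hat J_{\sigma_N}=\hat J_0e^{-\theta N}$.

*Step 2 (Perturbation).* Take any policy. If $\delta>1$, then $U=0$ where all majorants are infinite, so we work on an event of $\mathcal G_0$ where a given majorant is finite. In either regime, $\Psi$ is then locally integrable.

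Let $\varepsilon\in[0,1]$. If $\delta>1$, use wealth $X+\varepsilon\hat X$ and consumption $c+\varepsilon\hat c$. If $\delta<1$, use wealth $X+\varepsilon\exp(\int r\,dt)$ and consumption $c$. Both come from policies. Let $J^\varepsilon$ and $\Lambda^\varepsilon$ be the processes in (4.5) for this perturbed policy. With $f$ still belonging to $c$,
$$dJ^\varepsilon+f(J^\varepsilon)\,dt\succeq(\gamma-1)J^\varepsilon\Lambda^\varepsilon dt,$$
because extra consumption lowers $f$ when $\delta>1$. Also $J^1\le J^\varepsilon\le J^0$, and $\Lambda^\varepsilon\to\Lambda^0$ a.e. as $\varepsilon\downarrow0$.

For $A>1$, let $\tau$ be the first time at which $J^1\le1/A$, $J^0\ge A$, $\int_0^t\Psi\,ds\ge A$ or $t=A$. Let $C$ be a Lipschitz constant of $\theta y^{1-1/\theta}$ on $[1/A,A+\gamma]$. Set
$$
\omega^\varepsilon_t=\frac{\gamma-1}A\,\mathbb E\Big[\int_{t\wedge\tau}^\tau e^{-C\int_t^s\Psi}(\Lambda_s^\varepsilon\wedge1)\,ds\,\Big|\,\mathcal F_t\Big]\in[0,\gamma-1].
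$$
This continuous process vanishes from $\tau$ on. Before $\tau$, its drift is $C\Psi\omega^\varepsilon-(\gamma-1)(\Lambda^\varepsilon\wedge1)/A$. Consequently $\tilde J=J^\varepsilon+\omega^\varepsilon$ satisfies $d\tilde J+f(\tilde J)\,dt\succeq0$.

*Step 3 (Upper bound and uniqueness).* We claim that $U^{1-\gamma}\ge\tilde J_0$ when $\varepsilon>0$.

If $\delta<1$, then $\tilde J$ is bounded on bounded time intervals, since $r$ and $u$ are bounded below. So $\tilde J^{1/\theta}$ is a majorant of $c$, and the claim follows from $\theta<0$.

If $\delta>1$, let $K$ be a majorant. By Lemma A.1, $\Phi(\tilde J,K^\theta)$ is a local submartingale dominated by $\varepsilon^{1-\gamma}\hat J+\omega^\varepsilon$. Step 1 gives
$$\Phi(\tilde J_0,K_0^\theta)\le\varepsilon^{1-\gamma}\hat J_0e^{-\theta N}+\mathbb E_0\omega^\varepsilon_{\sigma_N}\longrightarrow0\qquad(N\to\infty).$$
So $K_0^\theta\ge\tilde J_0$, and the claim follows again.

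Letting $\varepsilon\downarrow0$ yields $U^{1-\gamma}\ge(xe^{u_0})^{1-\gamma}+\omega_0^0$. Thus $U\le xe^{u_0}$. Equality a.s. forces $\omega_0^0=0$ for every $A$. Since $\tau\uparrow\infty$ with $A$, this gives $\Lambda^0=0$ a.e., so the policy is the feedback policy.

*Step 4 (Attainment).* Let $\eta>0$. If $\theta\in(0,1]$, then $(\hat J+\eta)^{1/\theta}$ is a majorant of $\hat c$, because $f$ is non-increasing. If $\theta>1$, then $\hat K=\hat J^{1/\theta}$ satisfies
$$d\hat K+\Psi\,dt+\frac{\theta-1}2\,\frac{d\langle\hat K\rangle}{\hat K}\doteq0,$$
so $\hat K+\eta$ is a majorant. Letting $\eta\downarrow0$ gives $\hat U\ge xe^{u_0}$ in both cases.

If $\theta<0$ and $u$ is bounded, then $\hat l$ is bounded away from zero. Lemma A.2 gives $K_0^\theta\le\hat J_0$ for every majorant $K$, and again $\hat U\ge xe^{u_0}$. ∎

**Proof of Proposition 6.2.** We use two results on finite-horizon quadratic BSDEs with bounded terminal values, due to Kobylanski [17] and, for continuous filtrations, Morlais [21].

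- Suppose the generator is bounded by $C(1+|z|^2)$, is Lipschitz in $u$, and has Lipschitz constant $C(1+|z|+|z'|)$ between $z$ and $z'$. Then there is a unique bounded solution, and bounded sub- and supersolutions obey comparison.
- Suppose continuous generators increase locally uniformly to a limit and are dominated by $\alpha_t+C|z|^2$, with $\int\alpha\,dt$ bounded. Then a uniformly bounded increasing sequence of solutions converges to a continuous solution of the limit equation.

*Step 1 (Truncation).* Let $F(\underline u)=R_0$. For $N\ge R_0$, consider (4.4) on $[0,T]$ with $H\wedge N$ in place of $H$ and $u_T=\underline u$. On $\{H\le N\}$,
$$\gamma|\phi(z)|^2\le2(N-\underline r)+(\gamma-1)|z|^2,\qquad \nabla H=-(\gamma-1)\big(\rho^\top\phi(z)+z\big).$$
Together with (4.3), this shows that the first result applies once $F$ is truncated outside a large interval. Comparison gives
$$\underline u\le u^{N,T}_t\le\underline u+(N-R_0)(T-t),$$
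so the truncation of $F$ is inactive.

Extend $u^{N,T}$ by $\underline u$ after $T$. It increases in $N$ and $T$ by comparison, and $u_0^{N,T}\circ\mathcal T_t=u_t^{N,T+t}$ by uniqueness. Therefore $u^N:=u^{N,N}$ increases to a limit $u$ with $u_t=u_0\circ\mathcal T_t$ a.s.

*Step 2 (Finiteness).* In case (a), $F$ is convex, so $F(v)\ge R_0+\kappa(R_0)(v-\underline u)$. With (4.3) this gives
$$u_0^N-\underline u\le\mathbb E_0\int_0^\infty e^{-\kappa(R_0)t}\big(r_t+|\lambda_t|^2-R_0\big)\,dt<\infty .$$

In case (b), follow the policy $(\phi(z^N),e^{au^N})$. The drift of $u^N$ is at least $F(u^N)-H(z^N)$ on $[0,\infty)$. So the computation behind (4.5) gives $dJ+f(J)\,dt\preceq0$. By Lemma A.2, this policy has certainty equivalent at least $xe^{u^N_0}$. The optimal one therefore satisfies $xe^{u_0}\le U^*<\infty$.

In case (c), $F(v)\uparrow\beta/(1-\delta)$ as $v\to\infty$. Hence $F(A)\ge\bar R$ a.s. for some constant $A\ge\underline u$, and comparison gives $u\le A$.

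*Step 3 (Passage to the limit).* By (4.3) and Itô's formula,
$$M^N_t=\exp\Big(-\frac p2\Big[u^N_t+\int_0^t(r-\underline r+|\lambda|^2)\,ds\Big]\Big)$$
is a bounded supermartingale. It decreases in $N$. Thus $M^N_t\ge\mathbb E[M^\infty_S\mid\mathcal G_t]$ for $t\le S$. By Step 2 and stationarity, the right side is a strictly positive continuous martingale. So a single continuous process bounds all the $u^N$ on $[0,S]$.

As in Briand and Hu [7], stop when this bound or $\int(|r|+|\lambda|^2)\,dt$ reaches a given level, and apply the second result. It follows that $u$ is continuous and solves (4.4). It is therefore a Bellman process.

In cases (a) and (c), Proposition 6.1 gives attainment. In case (b), $U^*\ge xe^{u_0}$, so Proposition 6.1 shows that the optimal policy attains equality and is the feedback policy. ∎

**Proof of Lemma 6.1.** Let $v=u-\inf u\ge0$ and $j\ge4/p$. By (4.3), the bounded stationary process $-je^{-v/j}$ has drift
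$$
e^{-v/j}\Big(F(u)-H(z)-\frac{|z|^2}{2j}\Big)\ge e^{-v/j}\Big(F(u)-\underline r+\frac p8|z|^2\Big)-\big(r-\underline r+|\lambda|^2\big).
$$
Localisation on $[0,1]$, monotone convergence and stationarity give
$$\mathbb E\Big[e^{-v/j}\Big(F(u)-\underline r+\frac p8|z|^2\Big)\Big]\le\mathbb E[r-\underline r]+\|\lambda\|^2 .$$
Letting $j\to\infty$ proves the inequality. By (4.3), $H(z)$ is then integrable, and (6.1) with $\psi(u)=u$ proves the identity. ∎

**Proof of Proposition 6.3.**

*Step 1 (Constants).* Put $g=(F_*-\underline r)/2$, and let
$$d\Sigma_t=\big(F_*-H_t(z_t)\big)\,dt+z_t\cdot dW_t,\qquad t\in\mathbb R .$$
This process has stationary increments and does not depend on $\delta$ or $\beta$. By the ergodic theorem and Doob's inequality, its oscillation over $[-M,T]$, divided by $M$, tends to zero in probability. Choose $M\ge T/\varepsilon$ such that, with $L=\varepsilon gM$,
$$\mathbb P\big(\operatorname{osc}_{[-M,T]}\Sigma\ge L/2\big)\le\varepsilon. \tag{A.2}$$
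Set $\eta=\varepsilon g/2$ and $\bar\kappa=\eta/(2L)$. Note that $\eta M=L/2$.

Suppose $0\le\kappa(F_*)\le\bar\kappa$. We claim that there is an interval $[u_*-L,u_*+L]$ on which
$$|F(u)-F_*|\le\eta,\qquad e^{au}\le\bar\kappa.$$
If $\kappa(F_*)>0$, put one endpoint at $F^{-1}(F_*)$ and extend to the side where $F'(u)=e^{au}\le\kappa(F_*)$. If $\kappa(F_*)=0$, then $F(u)-F_*=e^{au}/a$, and any interval on which $au$ is sufficiently negative works.

*Step 2 (Review periods).* Let $O_t=W^1_t-W^1_{t-1}$. Call $t$ a *marker* if $O_t=0$ and $O$ has no zero in $[t-M/\varepsilon,t)$. Markers are more than $M/\varepsilon$ apart. With positive probability $O>0$ on $[-M/\varepsilon,0]$ and $O_1<0$, which produces a marker. By ergodicity, the markers are a.s. unbounded in both directions. The time elapsed since the last marker is an adapted stationary process.

Start a *block* of length $M$ whenever this elapsed time lies in $\{M,2M,\dots\}$. Blocks do not overlap, since a block in progress at a marker ends before the next block starts. Every date outside the blocks lies within time $M$ after a marker. Such dates have long-run frequency at most $\varepsilon$.

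*Step 3 (The market).* Outside the blocks, put $u'=u_*$. In a block starting at $s$, start from $u'_s=u_*$ and solve pathwise
$$du'=(F(u')-F_*)\,dt+d\Sigma$$
until $|u'-u_*|=L$ or $t=s+(1-\varepsilon)M$, whichever comes first. The dates of the block before this time are *regular*. On them, set $(r',\lambda',z')=(r,\lambda,z)$.

Then move $u'$ to $u_*$ at constant speed $g$ and keep it there. This takes at most $L/g=\varepsilon M$, so it is completed within the block. On all non-regular dates, set $r'=\underline r$, $z'=0$ and
$$
\lambda'=\Big(2\gamma\big[F(u')-\underline r+g\operatorname{sgn}(u'-u_*)\big]\Big)^{1/2}\,(1,0,\dots,0)^\top,\qquad\operatorname{sgn}0=0 .
$$
The bracket lies in $[0,4g]$, which gives property 2. On these dates, $F(u')-H'(0)=-g\operatorname{sgn}(u'-u_*)$, and this is the drift of $u'$.

Hence (4.4) holds at all dates in the market $(r',\lambda')$. The construction is adapted and commutes with the shifts. The process $u'$ is continuous and bounded, and $F(u')\ge\underline r$. So it is a Bellman process.

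*Step 4 (Corrections are rare).* Consider the event that $[0,T]$ lies in the first $(1-\varepsilon)M$ time units of some block. By the ergodic theorem, its probability is the long-run frequency of dates $t$ for which $[t,t+T]$ has this property. That frequency is at least $1-\varepsilon-(\varepsilon M+T)/M\ge1-3\varepsilon$.

On this event the block starts in $[-M,0]$. Outside the event in (A.2), $|u'-u_*|<\eta M+L/2=L$ from the start of the block to time $T$. So all of $[0,T]$ is regular with probability at least $1-4\varepsilon$. ∎

**Proof of Lemma 6.2.** Put $\underline u=F^{-1}(\underline r)$ and $\bar w=e^{(1-\gamma)\underline u}$. All the Bellman processes are at least $\underline u$. Label the $j$-th market and the limit market by 1 and 2, in either order, and write $w^{(i)}=e^{(1-\gamma)u^{(i)}_0}\le\bar w$.

Let $X$, $\phi$ and $c$ come from the feedback policy in market 2, with $x=1$. For $\varepsilon>0$, define
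$$
J_t=e^{-\beta\theta t}\big(X_te^{u^{(2)}_t}\big)^{1-\gamma},\qquad
J^\varepsilon_t=e^{-\beta\theta t}\big((X_t+\varepsilon e^{\underline rt})\,e^{u^{(1)}_t}\big)^{1-\gamma}\le\bar w\,\varepsilon^{1-\gamma}e^{-\theta\delta\kappa(\underline r)t}.
$$
The process $X+\varepsilon e^{\underline rt}$ obeys the budget equation of market 1 with consumption $c$, apart from an extra relative drift of at most
$$\epsilon^{j}=|r^{(2)}-r^{(1)}|+|\phi|\,|\lambda^{(2)}-\lambda^{(1)}|.$$
Lemma 6.1 bounds $\|\phi\|$ uniformly in $j$, so $\mathbb E\epsilon^{j}\to0$. By (4.5),
$$dJ+f(J)\,dt\doteq0,\qquad dJ^\varepsilon+f(J^\varepsilon)\,dt\succeq-(\gamma-1)J^\varepsilon\epsilon^{j}\,dt .$$
It suffices to show, for each $\varepsilon$ and both labellings, that
$$\big((1+\varepsilon)^{1-\gamma}w^{(1)}-w^{(2)}\big)^+\to0\quad\text{in probability}. \tag{A.3}$$
Indeed, letting $\varepsilon\downarrow0$ then gives $e^{(1-\gamma)u^j_0}\to e^{(1-\gamma)u_0}>0$ in probability.

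*The case $\delta>1$.* Here the bound on $J^\varepsilon$ decays exponentially. Lemma A.1 gives $\mathbb E\,\Phi(J_0^\varepsilon,J_0)\le C_\varepsilon\,\mathbb E\epsilon^{j}\to0$, which proves (A.3).

*The case $\delta<1$.* Choose $A$ and $\eta>0$ with $F(A-1)\ge\bar R+\eta$ a.s. Apply (6.1) to $u^j$, with $\psi$ convex, $\psi'=0$ below $A-1$ and $\psi'=1$ above $A$. Since $H^j\le\bar R^j$,
$$\eta\,\mathbb P(u^j_0>A)\le\mathbb E|\bar R^j-\bar R|\to0 .$$
The same argument gives $u_0\le A$ a.s.

Apply Lemma A.2 with $J'=J^\varepsilon$ and take expectations in (A.1). In the last term keep only the event $\{u^{(2)}_s\le A\}$, on which $l\ge e^{aA}$. Put
$$m(t)=\mathbb E\big[\Delta_t\mathbf 1_{\{u_t^{(2)}\le A\}}\big]\big/\bar w.$$
On any fixed interval $[0,S]$, $\Delta$ is bounded uniformly in $j$. Jensen's inequality, applied as in Lemma A.2, therefore gives
$$m(t)\ge\frac{\mathbb E\Delta_0}{\bar w}-o(1)+|\theta|\,e^{aA}\int_0^t\chi(m(s))\,ds,\qquad t\le S,$$
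where $o(1)\to0$ as $j\to\infty$, uniformly on $[0,S]$.

Suppose that $\mathbb E\Delta_0\ge2\mu\bar w$ along a subsequence, for some $\mu>0$. Choose $S$ beyond the explosion time of $y'=|\theta|e^{aA}\chi(y)$, $y(0)=\mu$. For large $j$, the function $m$ dominates $y$, although $m$ is bounded on $[0,S]$. This contradiction shows that $\mathbb E\Delta_0\to0$, which is (A.3). ∎
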